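# A Cube-Root Bandwidth Threshold for Power-Constrained Age of Information Scheduling over I.I.D. Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller collects updates from $N$ users with individual average power budgets, and can schedule $M$ of them per slot. Relaxing the per-slot limit gives a linear programming (LP) lower bound on the Age of Information (AoI). We ask how much bandwidth makes this bound accurate beyond every power of $N$. We assume one fixed finite-state i.i.d. fading law, $N/M$ above a large constant, and budgets within constant factors of the round robin power. We also assume that a constant fraction of the users can afford the common water-filling rate, but only by favoring good channels. For independent budgets with bounded densities, the threshold is $M=N^{1/3}$ up to logarithmic factors. Above it, with high probability, an efficient feasible policy is within $\exp(-M/\operatorname{polylog}N)$ of the bound. Below it, for some budget distributions, every feasible policy loses $\Omega(N^{-3})$. Under the same standing assumptions, a closed formula gives the minimum AoI to within $o(1)$ slots whenever $M=o(N/\log^2N)$, including $M=1$.

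## I. Introduction

Monitoring networks often have far more sensors than channels. A sensor saves power by waiting for a good channel, but its data grows stale while it waits. The Age of Information [1] measures this staleness.

Tang, Wang, Song and Song [2], [3] formulated AoI minimization with multi-state fading, individual power budgets and a hard bandwidth limit. They relaxed the limit, solved the resulting problem by LP, and truncated its threshold policy. Their stated gap is $O(1/\sqrt N)$ when $M/N$ is fixed. They also simulated networks in which $M$ stays fixed while $N$ grows, which that statement does not cover. For related models without power budgets, constant-factor guarantees appear in [4], [5], and a fluid analysis in [6].

The relaxation goes back to Whittle [7]. Exponentially small gaps are known for identical restless arms under non-degeneracy and an attractor or stability condition [8], [9]. An $O(1/N)$ gap with several resources is proved in [10]. Fully heterogeneous arms admit an $O(1/\sqrt N)$ gap [11], and discounted problems with individual constraints are treated in the fluid limit in [12]. In all of these gap bounds, the budget is proportional to $N$.

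When $M=o(N)$, update periods diverge and the single-user chains mix more and more slowly. The following picture motivates our results. The number of requests that independent users make in one period fluctuates by about $\sqrt N$, while optimal actions can absorb a fluctuation of only $O(M)$. We lock the users into about $N/M$ evenly phased groups, which reduces the phase-induced fluctuation to $\sqrt{N/M}$. The two scales meet at $M=N^{1/3}$.

Our contributions are listed below. All assume a common fixed i.i.d. fading law and Assumption 1, which makes precise the conditions on $N/M$ and the budgets given in the abstract.

- For independent budgets with bounded densities and $M\ge N^{1/3}\log N$, we construct a feasible policy whose gap is at most $\exp(-M/\log^{Q+3}N)$ with high probability, where $Q$ is the number of channel states. A variant covers the evenly spaced budgets of [2] (Theorem 1).
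- For $M=o(N/\log^2N)$, we determine the minimum AoI in closed form up to $o(1)$ slots. The budgets need not be random (Theorem 2).
- In the worst case over such budget distributions, both the cube root and the exponent $M$ are optimal up to logarithmic factors (Theorem 3).

Several ingredients have earlier sources. Grouping by rounded periods is used in periodic scheduling [13], debt feedback in [14], and simulated states in [15]. Using indifferent arms to fill a budget underlies [8], [9]. Our converse adapts the Kusmin–Landau and large sieve arguments for exponential sums [16].

Section II gives the model and Section III analyzes the relaxation. Section IV constructs the policies, Section V gives the converse, and Section VI concludes.

*Notations:* The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the fading law and on the parameter $\kappa$ below. They may change from line to line.

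## II. System Model and Problem Formulation

### A. Network Model

The channel states $q_n(t)\in\{1,\dots,Q\}$, $Q\ge2$, are independent across users and slots, with $\Pr(q_n(t)=q)=\eta_q>0$. The controller observes them and chooses $u_n(t)\in\{0,1\}$, without knowledge of future states. A transmission in state $q$ succeeds and uses energy $\omega(q)$, where $0<\omega(1)<\dots<\omega(Q)$. Put
$$L=N/M,\qquad \bar\omega=\sum_q\eta_q\omega(q).$$
Round robin uses power $\bar\omega/L$ per user. As in [2], we write the budget of user $n$ as $\mathcal E_n=\rho_n\bar\omega/L$.

### B. Age of Information

Ages start at one. If $u_n(t)=1$ then $x_n(t+1)=1$, and otherwise $x_n(t+1)=x_n(t)+1$. The AoI of a policy $\pi$ is
$$J(\pi)=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\sum_{t\le T}\sum_nx_n(t).$$

### C. Problem Formulation

**Problem 1.** Minimize $J(\pi)$ subject to $\sum_nu_n(t)\le M$ in every slot and
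$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t\le T}u_n(t)\omega(q_n(t))\le\mathcal E_n\quad\text{for all }n.$$

**Problem 2.** The same problem, with the bandwidth limit imposed only on the expected long-run average.

Their values are $J^*$ and $J_{\rm LB}\le J^*$. The latter is the LP bound of [2].

No user can update at a rate above $\mathcal E_n/\omega(1)$. Define the *water-filling period* $L^*$ by
$$\sum_n\min\{1/L^*,\ \mathcal E_n/\omega(1)\}=M.\tag{1}$$
Fix $\kappa\in(0,1)$. Call user $n$ *opportunistic* if $\omega(1)+\kappa\le\mathcal E_nL^*\le\bar\omega-\kappa$.

**Assumption 1.** All $\rho_n$ lie in $[\kappa,1/\kappa]$. Equation (1) has a solution for which at least $\kappa N$ users are opportunistic. Finally, $L\ge L_0$, a sufficiently large constant.

The simulated networks of [2] have $\bar\omega=2.885$ and $\rho_n$ evenly spaced in $[0.2,1.6]$. There $L/L^*\approx1.025$, and for small $\kappa$ the users with $0.36<\rho_n<1.02$ are opportunistic. The assumption therefore holds once $L$ is large.

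**Definition 1.** Budgets are *smoothed* if the $\rho_n$ are independent with densities at most $1/\kappa$. They are *separated* if $|\rho_n-\rho_{n'}|\ge\kappa/N$ for $n\ne n'$.

## III. Scheduling by User-Level Decomposition

### A. The Single-User Problem

Given $W,\lambda\ge0$, charge $w_q=W+\lambda\omega(q)$ for a transmission in state $q$.

**Lemma 1.** There are a number $\gamma$ and an increasing function $h$ of linear growth such that $h(1)=0$ and
$$h(x)+\gamma=x+\sum_q\eta_q\min\{w_q,h(x+1)\}.\tag{2}$$
The thresholds $\tau_q=\min\{x\ge1:h(x+1)\ge w_q\}$ are nondecreasing in $q$, and
$$|\tau_1-\sqrt{2w_1}|\le C,\qquad c\lambda-1\le\tau_q-\tau_1\le C\lambda+1\quad(q\ge2).\tag{3}$$
The regret $r=uw_q+(1-u)h(x+1)-\min\{w_q,h(x+1)\}$ is nonnegative. It is at least one if
$$u=1,\ x\le\tau_q-2,\qquad\text{or}\qquad u=0,\ x\ge\tau_q+1.\tag{4}$$

*Proof:* See Appendix A. ∎

A *threshold rule* is a stationary, possibly randomized, rule that takes only zero-regret actions. It idles below $\tau_q$ and transmits above $\tau_q$. A *cycle* runs from one update to the next. Its length $G$ and its mean energy $e$ satisfy
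$$\tau_1\le G\le\tau_Q+1,\qquad\Pr(G>\tau_1+j)\le(1-\eta_1)^j,\qquad e\le\omega(1)+C\exp(-c\lambda).\tag{5}$$
The last bound holds because using a state $q\ge2$ requires $G\ge\tau_2$.

Let $\Phi=\sum_n[\gamma(W,\lambda_n)-\lambda_n\mathcal E_n]-WM$. By (2),
$$\mathbb E[x(t)+w_{q(t)}u(t)+h(x(t+1))-h(x(t))]=\gamma+\mathbb E\,r(t).$$
If $J(\pi)<\infty$, then $\sum_n\mathbb E\,x_n(T+1)/T\to0$ along a subsequence. Summing therefore shows that every such power-feasible policy obeys
$$NJ(\pi)\ge\Phi+\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t\le T}\Big[\sum_nr_n(t)+W\Big(M-\sum_nu_n(t)\Big)\Big].\tag{6}$$

The function $\gamma$ is the minimum of age $+\,W\cdot$rate $+\,\lambda\cdot$power over deterministic rules, and finitely many rules suffice on bounded sets. So $\Phi$ is concave and piecewise linear. It attains its maximum, because a slow periodic rule uses at most half of every resource.

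Fix a maximizer. Its optimality conditions give each user a mixture of threshold rules, so that Problem 2 is feasible and complementary slackness holds. Mixing state-action frequencies again gives a threshold rule. For these rules (6) is an equality with zero last term, so $\Phi=NJ_{\rm LB}$.

### B. Characterization of the Optimal Relaxed Policy

Let $L_n$, $\alpha_n=1/L_n$ and $e_n$ be the mean cycle length, the rate and the energy per update of user $n$. Put $\ell=\sqrt{2W}$. A user is *tight* if its power equals $\mathcal E_n$. It is *blind* if $\lambda_n=0$ and its rule ignores the channel. Blind users have cycle lengths in a common pair of consecutive integers.

**Lemma 2.** Under Assumption 1, some optimal solution of Problem 2 has the following properties.

1. $\kappa L\le L^*\le L$, and $\ell/L^*\to1$ uniformly as $L\to\infty$. Also $\sum_n\alpha_n=M$, $cL\le\tau_{n,1}\le L_n\le CL$ and $\tau_{n,Q}\le CL^2$.
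2. Every user is tight or blind.
3. Opportunistic users are tight, and their thresholds lie within $C$ of $\ell$. All but at most one of them randomize in at most one state.

*Proof:* See Appendix B. ∎

Fix this solution, and treat a user that is both tight and blind as tight. For a tight user, let $p_q$ be the probability that a cycle visits $(\tau_q,q)$, and let $\xi_q$ be the probability of transmitting there. Its *margin* is
$$\delta_n=\max_q\ p_q\min\{\xi_q,1-\xi_q\},$$
and a maximizing state is its *pivot*. Always transmitting at the pivot shortens the mean cycle by at least $\delta_n$. Never transmitting there lengthens it by at least $\delta_n$. Neither choice incurs regret.

Set $V=M\log^{Q+2}N$ for smoothed budgets, and $V=(M+L)\log^{Q+2}N$ for separated budgets.

**Lemma 3.** Let $M\ge N^{1/3}$. There is a constant $\delta_0>0$ such that Assumption 1 implies both of the following:

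- at least $\kappa N/2$ opportunistic users have $\delta_n\ge\delta_0$;
- $\displaystyle\sum_{n\text{ tight}}\min\Big\{1,\frac{\log N}{\delta_nL}\Big\}\le CV$.

This holds for all separated budgets, and for smoothed budgets outside an event of probability $\exp(-cM)$.

*Proof:* See Appendix C. ∎

## IV. Multi-User Opportunistic Scheduling

### A. Epochs and Target Rates

Our policies repeat independent epochs.

**Lemma 4.** Consider a scheme for $T\ge CN^2$ slots that respects the bandwidth and serves each user in every $CN^2$ consecutive slots. Suppose that user $n$ spends expected energy at most $\mathcal E_nT+N^{O(1)}$. Suppose also that the expected total age, counted from each user's first update, is at most $NTJ+N^{O(1)}$. Then some feasible policy has AoI at most $J+N^{O(1)}/T$.

*Proof:* Follow each epoch by a silent pause of polynomial length. Since $\mathcal E_n\ge c/N$, the pause pays for the excess energy. The pause and the wait for the first updates add $N^{O(1)}$ to the total age. ∎

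Until Theorem 1, assume $M\ge N^{1/3}\log N$ and the conclusions of Lemma 3. In an epoch, each user has a *virtual age*, which the controller initializes freely. Requests are computed from virtual ages and real channels, and a request resets the virtual age.

By Lemmas 2 and 3 and the pigeonhole principle, there are $2R\ge cN$ opportunistic users with these properties:

- they have the same thresholds and the same pivot $(x^*,q^*)$;
- they take the same deterministic actions elsewhere;
- their margins are at least $\delta_0$, and their $L_n$ differ by at most $\delta_0/5$.

Let $m$ be their threshold $\tau_1$. Split them into two teams of size $R$. In each epoch a fair coin selects one team as the *buffer*.

A member of the other team receives target rate $\tilde\alpha_n=2\alpha_n-\bar\alpha$, where $\bar\alpha$ is the mean rate of its own team. Its target period is within $\delta_0/4$ of $L_n$. All remaining users receive $\tilde\alpha_n=\alpha_n$. The targets sum to $M-\bar b$, where $\bar b\ge cM$ is the total relaxed rate of the buffer.

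### B. Phase Locking

Users outside the buffer start $m$ slots before the epoch, on simulated channels. They are of three kinds.

*Blind users* independently choose one of their two integer periods, so that the expected rate is $\tilde\alpha_n$. Users with the same period are spaced evenly over it. Their total count in any window is then within $O(1)$ of its length times their total rate.

*Free users* are the tight users with $\delta_n<10/L$. They run their own rules independently, in stationarity.

*Locked users* are all the others. Form a grid of periods from

- the multiples of $1/L$ in $[\ell-C,\ell+C\log N]$, and
- the points $k+1/\eta_1\pm(1+c)^j/L$ in $[cL,CL]$, for integers $k$ and $j\ge0$ with $(1+c)^j\le2L$.

The grid has $O(L\log N)$ points. By Appendix C, $L_n$ either lies well inside the first range or is within $C\delta_n$ of $\mathbb Z+1/\eta_1$. So, for small $c$, the spacing near $L_n$ is at most $\delta_n/5$. Fix a prime $D\in[N^4,2N^4]$, and move each point slightly so that its reciprocal is a multiple of $1/D$. The spacing stays below $\delta_n/4$.

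Each locked user independently rounds $\tilde\alpha_n$ to a neighboring grid rate $\alpha'_n$, without bias. Then $L'_n=1/\alpha'_n$ is within $\delta_n/2$ of $L_n$.

The user keeps a *lateness* $d$, with $\alpha'_nd\in\mathbb Z/D$. It transmits at its pivot exactly when $d\ge0$, and follows its rule elsewhere. After a cycle of length $G$ it sets
$$d\leftarrow d+G-L'_n.$$
If $|d|>NL'_n$, it *clips* $d$ back into this range by the smallest possible multiple of $L'_n$.

The pair $(x,d)$ is a Markov chain with polynomially many states. Fix a stationary law for it. The *phase*
$$\varphi=\alpha'_n(x+d)\bmod1$$
advances by exactly $\alpha'_n$ in every slot. Since $D$ is prime, the stationary phase is uniform on $\{0,1/D,\dots,1-1/D\}$.

Users with equal $\alpha'_n$ form a group. In a group of size $g$, assign the cells $i=0,\dots,g-1$ by a uniform random permutation. The user in cell $i$ gets initial phase $\lfloor D(i+U_i)/g\rfloor/D$, with independent $U_i$ uniform on $[0,1)$. Redraw all permutations and phases until
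$$\Big|\sum_{n\text{ locked}}\big(\lfloor\varphi_n(t)+m\alpha'_n\rfloor-m\alpha'_n\big)\Big|\le\varepsilon M\quad\text{for all }t.\tag{7}$$
Here $\varepsilon$ is a small constant fixed in Appendix E. The sum has period $D$, so the test is finite. Finally, draw each initial state from its stationary law conditioned on its phase.

Let $b(t)$ be $M$ minus the number of requests from outside the buffer.

**Lemma 5.** Each draw passes (7) with probability at least $1/2$. For each $t$, except with probability $C\exp(-cM^2/V)$,
$$|b(t)-\bar b|\le4\varepsilon M,\qquad\Big|\sum_{s=t}^{t+m-1}b(s)-m\bar b\Big|\le4\varepsilon M.\tag{8}$$

*Proof:* See Appendix D. ∎

### C. Scheduling with the Hard Constraint

Let the epoch begin in slot $0$. Consider the buffer's rule with the pivot probability $\bar\xi$ that gives rate $\bar b/R$. Then $\bar\xi\in[\delta_0,1-\delta_0]$. Under this rule the mean number of members of age $x$ is $\bar k_x=\bar b\Pr(G\ge x)$.

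Give virtual age $x$ to $b(-x)$ members for $x\le m$, and to $\lfloor\bar k_x\rfloor$ members for $x>m$, $x\ne x^*+1$. The remaining members get age $x^*+1$. Assign these ages uniformly at random.

In each slot, members away from the pivot follow their common rule. A uniformly chosen subset of those at the pivot also requests, so that the buffer makes exactly $b(t)$ requests. All $M$ requests are then served. If this step or the initialization is impossible, the epoch *fails*, and round robin is used for the rest of it.

The epoch length is $T=\lceil\exp(c_1M^2/V)\rceil$, for a small constant $c_1$. Let $\hat\pi$ be the policy obtained by adding the pauses of Lemma 4. Given the LP solution, it needs a polynomial expected number of arithmetic operations per slot.

**Theorem 1.** Let the budgets be smoothed and $M\ge N^{1/3}\log N$. Outside an event of probability $\exp(-cM)$, whenever Assumption 1 holds, $\hat\pi$ is feasible for Problem 1 and
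$$J_{\rm LB}\le J^*\le J(\hat\pi)\le J_{\rm LB}+\exp\Big(-\frac{M}{\log^{Q+3}N}\Big).$$
For separated budgets that satisfy Assumption 1, and $M\ge N^{1/3}\log^QN$, the same holds with $\min\{M,M^3/N\}$ in place of $M$ in the exponent.

*Proof:* See Appendix E. ∎

### D. Scheduling at Any Bandwidth

Define
$$J_{\rm WF}=\frac12+\frac1{2N}\sum_n\max\{L^*,\ \omega(1)/\mathcal E_n\}.$$

**Theorem 2.** Under Assumption 1, for every $M\ge1$,
$$J_{\rm WF}\le J_{\rm LB}\le J^*\le J_{\rm WF}+C\Big(\frac MN+\frac1{MN^{1/3}}\Big)\log^2N.$$

*Proof:* See Appendix F. ∎

For fixed $M$ the minimum AoI grows linearly in $N$, while the error of the formula tends to zero.

## V. Limits of the Relaxation

**Theorem 3.** Fix the fading law and a sufficiently small $\kappa$. In each case below there are smoothed budgets that always satisfy Assumption 1 and have the stated property.

1. If $M\le N^{1/3}/\log^2N$, then $J^*-J_{\rm LB}\ge cM^2/N^3$ with probability tending to one as $N\to\infty$.
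2. For any $M$ with $L\ge L_0$, always $J^*-J_{\rm LB}\ge\exp(-CM)/N$.

*Proof:* See Appendix G. The first case uses almost $L$ slow users with distinct periods. Their oscillations are nearly orthogonal, and the other users cannot offset them. ∎

## VI. Conclusions

For a common i.i.d. fading law and smoothed budgets under Assumption 1, cube-root bandwidth separates polynomial from superpolynomial accuracy of the LP bound. The threshold is a worst case over budget distributions, and particular distributions may need less bandwidth. The results are asymptotic, and the constants are not optimized. We leave open the exact polynomial order below the threshold, and the case of unequal or Markov fading laws.

## Appendix A: Proof of Lemma 1

For a trial value $\gamma$, put $h(x)=x-\gamma+\sum_q\eta_qw_q$ for large $x$ and solve (2) backwards. Then $h(1)$ is continuous in $\gamma$, positive at $\gamma=0$, and negative for large $\gamma$. Choose a zero.

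The increments $\Delta(x)=h(x+1)-h(x)$ satisfy
$$\Delta(x)=1+\sum_q\eta_q\big[\min\{w_q,h(x+2)\}-\min\{w_q,h(x+1)\}\big].$$
Backward induction gives $\Delta\ge1$. For $x\ge\tau_1$ the term $q=1$ vanishes, so $\Delta(x)\le1/\eta_1$. Together with $h(\tau_q)\le w_q\le h(\tau_q+1)$, these bounds give (4) and the second part of (3).

For $x<\tau_1$, (2) reads $\Delta(x)=\gamma-x$, and $1\le\Delta(\tau_1-1)\le1+1/\eta_1$. Hence $0\le\Delta(x)-(\tau_1-x)\le1/\eta_1$ for all $x\le\tau_1$. Summing gives
$$\tau_1(\tau_1-1)/2\le w_1\le\tau_1(\tau_1-1)/2+\tau_1/\eta_1,$$
which proves the first part of (3). ∎

## Appendix B: Proof of Lemma 2

Here $o(1)$ refers to $L\to\infty$. By (3) and (5),
$$L_n=\sqrt{\ell^2+2\lambda_n\omega(1)}+O(1).\tag{9}$$

*Part 1.* Let $f(y)=\sum_n\min\{1/y,\mathcal E_n/\omega(1)\}$. Since $\kappa N/L^*\le f(L^*)=M\le N/L^*$, we have $\kappa L\le L^*\le L$.

If $\lambda_n\le\sqrt L$, then $L_n\le\ell+CL^{1/4}$. Otherwise the user is tight, and (5) gives $\alpha_n=(1-o(1))\mathcal E_n/\omega(1)$. Therefore
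$$M\ge(1-o(1))f(\ell+CL^{1/4}).$$
For small $s>0$, the opportunistic users give $f((1-s)L^*)\ge(1+cs)M$. So $\ell\ge(1-o(1))L^*$. In particular $W\ge1$, and hence $\sum_n\alpha_n=M$.

It follows that $M\le f(\ell-C)$. Since $f<M$ beyond $L^*$, we get $\ell\le L^*+C$. A tight user has $L_n=e_n/\mathcal E_n\le CL$, and any other user has $\lambda_n=0$. The remaining bounds follow from (3) and (9).

*Part 2.* A user with slack power has $\lambda_n=0$, so the blind rule of the same rate also has zero regret. Move its state-action frequencies toward that rule until it becomes tight or blind. Its rate and age do not change.

*Part 3.* A blind user needs power at least $\bar\omega/(L^*+C)$, which an opportunistic user lacks. An opportunistic user is thus tight, and
$$e_n=\mathcal E_nL_n\ge\omega(1)+\kappa/2.$$
By (5), $\lambda_n\le C$. By (3), its thresholds are $\ell+O(1)$.

Every state $(\tau_q,q)$ is visited, since the channel may stay at $q$. So if a rule randomizes in $j$ states, its frequencies lie in the relative interior of a polytope of dimension at least $j$. Suppose two opportunistic users both have $j\ge2$. Then some nonzero perturbation preserves their two powers and their total rate. Follow it until a randomization disappears, and repeat. ∎

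## Appendix C: Proof of Lemma 3

Round the probabilities $\xi_q$ of a tight user to the nearest of $0$ and $1$. Let $L^\circ$ and $e^\circ$ be the new mean cycle length and energy. Coupled cycles disagree with probability at most $Q\delta_n$. After a disagreement, the longer cycle lasts at most $1/\eta_1$ further slots on average. Hence
$$|L_n-L^\circ|+|e_n-e^\circ|\le C\delta_n.$$
Fix a large constant $C_1$. Let $\delta_n\le\delta$, where $\delta\ge1/L$.

*Case $\lambda_n\le C_1\log N$.* All thresholds, and $L_n$, lie in $[\ell-C,\ell+C\log N]$. Given $\lfloor\ell\rfloor$, there are $O(\log^QN)$ possible rounded rules. Since $\rho_n=Le_n/(\bar\omega L_n)$, the value $\rho_n$ is within $C\delta$ of one of $O(\log^QN)$ points. For opportunistic users, $O(1)$ points suffice.

*Case $\lambda_n>C_1\log N$.* By (3) and (5), $|e_n-\omega(1)|\le N^{-2}$. The rounded cycle reaches age $\tau_2$ with probability at most $N^{-3}$. Until then it agrees with an integer plus a geometric wait for state 1. So $L^\circ$ is within $N^{-2}$ of $\mathbb Z+1/\eta_1$. Both $L_n$ and $\omega(1)/\mathcal E_n$ are then within $C\delta$ of that lattice. This confines $\rho_n$ to $O(L)$ fixed intervals of total length $O(\delta)$.

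For smoothed budgets, apply Chernoff's bound to these sets. Take a union bound over $\lfloor\ell\rfloor\le2N$ and over $\delta=2^j/L\le2$. Outside probability $\exp(-cM)$, at most $C\delta N\log^QN$ tight users have $\delta_n\le\delta$. Likewise, for a small constant $\delta_0$, at most $\kappa N/2$ opportunistic users have $\delta_n<\delta_0$.

For separated budgets, an interval of length $s$ contains at most $1+Ns/\kappa$ values. The same conclusions follow, with $\delta N+L$ in place of $\delta N$.

Summing over the $O(\log N)$ values of $\delta$ gives the bound $CV$. ∎

## Appendix D: Proof of Lemma 5

*Rounding.* Rounding changes each rate by $O(L^{-2})$, and $m\le CL$. By Hoeffding's inequality, the total change is at most $\varepsilon M/m$ except with probability $2\exp(-cN)$. From now on, condition on the rounded rates.

*The phase test.* Fix $t$ and index the terms of (7) by cells. They are independent, and their sum has mean zero. As a function of $(i+U_i)/g\in[0,1)$, a term takes at most two adjacent values and has at most two jumps. So at most two terms per group are random. By Hoeffding's inequality, (7) fails at some time with probability at most
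$$2D\exp\Big(-\frac{cM^2}{L\log N}\Big)\le2D\exp(-c\log^2N)\le\frac12.$$
Conditioning on (7) therefore at most doubles probabilities. We estimate them before conditioning, when each locked user is stationary.

*One locked user.* Write $\delta=\delta_n$. The increment $G-L'_n$ has mean at most $-\delta/2$ when $d\ge0$, and at least $\delta/2$ when $d<0$. By (5), it has a uniformly bounded exponential moment. For $\theta=c\delta$, the next lateness $d^+$ thus satisfies
$$\mathbb E[\cosh(\theta d^+)\mid d]\le(1-\theta\delta/4)\cosh(\theta d)+C.$$
Clipping only reduces $|d^+|$. So $\mathbb E\cosh(\theta d)\le C/\delta^2$ at updates. The law at a fixed slot reweights this law by mean cycle lengths, which are all comparable. Hence
$$\Pr(|d|>y)\le CN^2\exp(-c\delta y).\tag{10}$$
In particular, clipping has probability at most $\exp(-cN)$ per slot. The stationary rate is therefore $\alpha'_n+O(\exp(-cN))$.

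Let $Y_n$ count the user's requests in $[t,t+m)$, and let $Y_n^\circ=\lfloor\varphi_n(t)+m\alpha'_n\rfloor$. Both are $O(1)$, because cycles last at least $cL$ slots.

Lift the phase to the real line. In the absence of clipping, successive updates occur at successive integers, each displaced by $\alpha'_n$ times the new lateness. Take $y=C\log N/\delta$ and assume $y<L'_n/2$, since otherwise the bound below is trivial. By (10), except with probability $1/N$, all lateness values within $CL^2$ slots of the window have modulus at most $y$. In that case $Y_n=Y_n^\circ$, unless the phase at an end of the window is within $\alpha'_ny$ of an integer. Thus
$$\Pr(Y_n\ne Y_n^\circ)\le C\min\Big\{1,\frac{\log N}{\delta_nL}\Big\}.$$

*Summing over users.* Let $Z_n$ be the centered version of $Y_n-Y_n^\circ$ for a locked user, and of $Y_n$ for a free user. These variables are bounded. By Lemma 3, $\sum_n\mathbb EZ_n^2\le CV$.

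Given the permutations, the $Z_n$ are independent. The permanent inequality of Carlen, Lieb and Loss [17] states that, for a uniform permutation $\sigma$ and nonnegative functions $f_n$,
$$\mathbb E\prod_nf_n(\sigma(n))\le\prod_n\big(\mathbb Ef_n(\sigma(n))^2\big)^{1/2}.$$
Apply it in each group to $f_n(i)=\mathbb E[\exp(sZ_n)\mid\sigma(n)=i]$. With Jensen's inequality, for $|s|\le c$,
$$\mathbb E\exp\Big(s\sum_nZ_n\Big)\le\prod_n\big(\mathbb E\exp(2sZ_n)\big)^{1/2}\le\exp(Cs^2V).$$
Since $V\ge M$, it follows that $|\sum_nZ_n|\le\varepsilon M$ except with probability $2\exp(-cM^2/V)$.

Add the rounding error, the bound (7), and the $O(1)$ errors from blind users and clipping. This proves the window bound in (8). The single-slot bound follows in the same way from the centered request indicators, whose variances sum to $O(M)$. ∎

## Appendix E: Proof of Theorem 1

*Failure is rare.* Let $k_x(t)$ count the buffer members of age $x$, and put $\nu_x=k_x-\bar k_x$. Only $O(1)$ ages $x\ge m$ occur. Before a failure, each of them has $O(M)$ members, provided that (8) holds.

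Consider the event that (8) holds throughout, and that the number of members in each state $(x,q)$ with $x\ge m$ is within $\varepsilon M$ of $\eta_qk_x(t)$ in every slot up to the first failure. By Lemma 5 and Hoeffding's inequality, its complement has probability at most
$$CT\exp(-cM^2/V)\le C/T,$$
if $c_1$ is small. We show that no failure occurs on this event. The constants in $O(\varepsilon M)$ below do not depend on $\varepsilon$.

The initialization is possible, because $\sum_x\bar k_x=R$ and $\bar k_{x^*+1}\ge cM$. It gives $\nu_x(0)=O(\varepsilon M)$.

Suppose no failure occurs before slot $t$. No member requests below age $m$, so $k_x(t)=b(t-x)$ for $x\le m$. By (8), both $\nu_m(t)$ and $\sum_{x\le m}\nu_x(t)$ are $O(\varepsilon M)$.

For $x\ne x^*$, let $\beta_x$ be the probability of a request at age $x$. Then
$$\nu_{x+1}(s+1)=(1-\beta_x)\nu_x(s)+O(\varepsilon M)\qquad(s<t).\tag{11}$$
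Hence $\nu_x(t)=O(\varepsilon M)$ for $m\le x\le x^*$. Since $\sum_x\nu_x=0$, also $\sum_{x>x^*}\nu_x(t)=O(\varepsilon M)$.

Put $v(s)=\nu_{x^*+1}(s)$, with $v(s)=0$ for $s<0$. Put $a_j=\prod_{i=1}^j(1-\beta_{x^*+i})$. By (11),
$$\sum_ja_jv(s-j)=O(\varepsilon M)\qquad\text{for all }s\le t.$$
Here $a_0=1$ and $a_{j+1}\le(1-\eta_1)a_j$. By the Eneström–Kakeya theorem, a polynomial with positive nonincreasing coefficients has no zero in the open unit disc. So $\sum_ja_jz^j$ has no zero in $|z|<1/(1-\eta_1)$, and its reciprocal has absolutely summable coefficients. Only finitely many such polynomials occur. Thus $v(s)=O(\varepsilon M)$, and $\nu_x(t)=O(\varepsilon M)$ for all $x\ge m$.

Let $p\ge\delta_0$ be the probability that a cycle visits the pivot. In slot $t$, the pivot holds $p\bar b+O(\varepsilon M)$ members. The other members make $(1-\bar\xi p)\bar b+O(\varepsilon M)$ requests. So $\bar\xi p\bar b+O(\varepsilon M)$ pivot requests are needed. For small $\varepsilon$ this number is nonnegative and available, which completes the induction.

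*Each user has the right rate.* For accounting, let the virtual system continue after a failure, with buffer members using $\bar\xi$. If the initialization fails, start them all at age one.

A user outside the buffer makes $\tilde\alpha_nT+O(N^C)$ requests in expectation. For a locked user, this holds because lateness is bounded, clipping is exponentially rare, and rounding is unbiased.

Without failure, the total number of requests is $MT$. Buffer members are exchangeable and failure has probability $O(1/T)$, so each makes $(\bar b/R)T+O(N^C)$ requests in expectation. Averaging over the choice of team gives $\alpha_nT+O(N^C)$ for every user.

*The rate determines power and age.* This is immediate for blind and free users. Any other user departs from its rule only at its pivot. Let $A$ count its cycles that begin in the epoch, completing the last one with its own rule. Let $B$ count those that end at the pivot.

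Pivot decisions do not depend on future channels. So the expected totals of length, energy and age over these cycles each have the form
$$f_0\,\mathbb EA+f_1\,\mathbb EB.$$
Here $f_0$ is the cycle mean when the user never transmits at the pivot, and $f_1$ is the conditional change caused by transmitting there. These coefficients are polynomially bounded.

For length, the total is $T+O(L^2)$ and $f_1\le-1$. Hence $\mathbb EA$ determines $\mathbb EB$, the energy and the age up to $O(N^C)$. The user's stationary relaxed rule satisfies the same identities at the same rate. The two therefore have the same expected energy and total age, up to $O(N^C)$.

Real and virtual ages agree from a user's first update until a failure. Failures add $O(N^C)$ in expectation. Lemma 4 now gives feasibility and
$$J(\hat\pi)-J_{\rm LB}\le N^C\exp(-c_1M^2/V).$$
Substituting the two values of $V$ proves the theorem. ∎

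## Appendix F: Proof of Theorem 2

*Lower bound.* As in [4], Jensen's inequality shows that a rule of rate $\alpha$ has AoI at least $(1/\alpha+1)/2$. Subject to $\alpha_n\le\mathcal E_n/\omega(1)$ and $\sum_n\alpha_n\le M$, the sum $\sum_n1/\alpha_n$ is minimized by
$$\alpha_n^\circ=\min\{1/L^*,\ \mathcal E_n/\omega(1)\}.$$
Thus $J_{\rm WF}\le J_{\rm LB}$.

*Rates.* A slowed round robin is feasible and has AoI $O(L)$, which suffices if $L=O(\log N)$. So assume that $L/\log N$ is large.

Form $k=\lceil\bar\omega/\kappa\rceil$ disjoint teams of $R=\lfloor\kappa N/k\rfloor\ge M$ opportunistic users. In each epoch of $T=N^{C_2}$ slots, choose one team uniformly as the *filler*.

Let $K=\lceil N^{2/3}\rceil$. Round every other rate $\alpha_n^\circ$, without bias, to a neighboring multiple $\alpha'_n$ of $1/(KL^*)$. Let $\beta$ be their sum, and give each filler member the rate $\alpha'_n=(M-\beta)/R$. All rates are then unbiased, with relative error $O(1/K)$. Also $\beta\le(1-c_0)M$ for a constant $c_0>0$.

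*Jobs.* Group the non-filler users by rate. A group of total rate $\beta_j$ releases $\lfloor\beta_jt+U_j\rfloor$ jobs by slot $t$, to its members in cyclic order. The $U_j$ are independent and uniform on $[0,1)$.

In a window of $s$ slots, each group releases a constant plus a Bernoulli variable. The total has mean $\beta s$ and variance at most $\min\{K,Ms\}$. By Bernstein's inequality, with probability at least $1/2$, every window of the epoch deviates from its mean by at most
$$C\big(\sqrt{\min\{K,Ms\}\log N}+\log N\big).$$
Redraw the $U_j$ until this holds.

*Service.* Use frames of $F=\lceil C_3\log N\rceil$ slots. For large $C_3$, a frame releases at most $(1-c_0/2)MF$ jobs, and at most one per user. In each slot of the next frame, serve as many of them as possible, up to $M$, among users in state 1. Give the remaining bandwidth to the filler, in cyclic order. If a job is left at the end of its frame, the epoch fails and switches to round robin.

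If a job is left, there were at least $c_0F/2$ slots in which fewer than $M$ other jobs were eligible, and its own channel was not in state 1 in any of them. Revealing the other channels first bounds this probability by $(1-\eta_1)^{c_0F/2}$. For large $C_3$, the epoch fails with probability at most $1/T$.

*Age.* Without failure, the number of jobs served in any $s$ slots is $\beta s+O(\Delta)$, where $\Delta=\sqrt{K\log N}+M\log N$. Hence every cycle of every user, filler or not, has length $G=P+O(\Delta/M)$, where $P=1/\alpha'_n$. Each user makes $T/P+O(N)$ updates.

Sum the identity
$$G(G+1)=G(P+1)+P(G-P)+(G-P)^2$$
over cycles. The user's average age is at most
$$(P+1)/2+C\Delta^2/(M^2L)+O(N^3/T).$$
Unbiasedness gives $\mathbb EP\le1/\alpha_n^\circ+CL/K^2$. Apart from boundary terms, the excess over $J_{\rm WF}$ is therefore at most
$$C\Big(\frac L{K^2}+\frac{K\log N}{M^2L}+\frac{\log^2N}L\Big),$$
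which has the claimed order.

*Power.* A job costs $\omega(1)$. A filler member is chosen independently of its current channel, so its update costs $\bar\omega$ on average. A team member thus uses power at most $(\omega(1)+\bar\omega/k)/L^*\le\mathcal E_n$. Any other user uses at most $\omega(1)\alpha_n^\circ\le\mathcal E_n$.

Boundary and failure terms are polynomial in $N$, with degrees independent of $C_2$. Apply Lemma 4 with $C_2$ large. ∎

## Appendix G: Proof of Theorem 3

Call a slot *faulty* if fewer than $M$ users are served or some user acts as in (4). Since $W\ge1$, (6) shows that $N(J(\pi)-J_{\rm LB})$ is at least the lower long-run expected frequency of faulty slots.

### Part 1

*The network.* Take $K=\lfloor L/\log^3N\rfloor$ *slow* users, with $P_j=\omega(1)/\mathcal E_j$ uniform on $[2L,3L]$. For every other user, let $\mathcal E_nL$ be uniform on the middle third of $(\omega(1),\bar\omega)$. All budgets are independent.

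Then $L^*=(1-o(1))L$, all the other users are opportunistic, and Assumption 1 holds. A slow user has $L_j\ge P_j$, so $\lambda_j\ge cL^2$ by (9). It is tight, and (5) gives $L_j=P_j+O(1)$.

Let $\sigma=C\log N$ and $s_{jk}=\min\{1,\sigma/|P_j-P_k|\}$. Then
$$\mathbb E\sum_{k\ne j}s_{jk}\le CK\sigma\log N/L=O(1/\log N).$$
Call $j$ *isolated* if $\sum_{k\ne j}s_{jk}\le(\log N)^{-1/2}$. By Markov's inequality, at least $K/2$ slow users are isolated with probability tending to one. Fix such budgets.

*A fault-free path.* Let $T=\lceil L^2\rceil$. Suppose that a feasible policy has $N(J(\pi)-J_{\rm LB})<1/(6T)$. Then some block of $3T$ slots is fault-free with probability above $1/2$. With probability above $1/2$, every user also sees state 1 in every $C\log N$ consecutive slots of the block. Fix a path with both properties, and number its middle slots $1,\dots,T$.

In and around these slots, (4) forces opportunistic cycles to have length $\ell+O(1)$. The cycles of slow user $j$ have length $P_j+O(\sigma)$.

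Put $m=\lfloor\ell\rfloor$. An opportunistic user updates at most once in $m-C$ slots and at least once in $m+C$ slots. So any $m$ consecutive slots contain $N-K+O(M)$ opportunistic updates. Let $Y(t)\le K$ count the slow updates in $(t,t+m]$. Since every slot is full,
$$|Y(t)-Y(0)|\le CM\qquad(1\le t\le T).\tag{12}$$

*Nearly orthogonal oscillations.* Let $\psi_j$ take successive integer values at the updates of slow user $j$, and be linear in between. Its slope is $1/P_j+O(\sigma/L^2)$. Put $\chi_j(t)=\exp(2\pi\mathrm i\psi_j(t))$.

If $z_1,\dots,z_r,\zeta$ have modulus one and $|z_{i+1}-\zeta z_i|\le a$, then telescoping gives
$$|1-\zeta|\,\Big|\sum_iz_i\Big|\le2+ra.$$
Apply this first to $\chi_j$ along the updates of user $k\ne j$, with $\zeta=\exp(2\pi\mathrm iP_k/P_j)$ and $a=C\sigma/L$. Apply it next to $\chi_j\bar\chi_k$ along all slots, with $\zeta=\exp(2\pi\mathrm i(1/P_j-1/P_k))$ and $a=C\sigma/L^2$. Together with the trivial bounds, this yields
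$$\Big|\sum_{t=1}^Tu_k(t)\chi_j(t)\Big|\le\frac{CT}Ls_{jk},\qquad\Big|\sum_{t=1}^T\chi_j(t)\bar\chi_k(t)\Big|\le CTs_{jk}.\tag{13}$$

A slow update at time $t'$ contributes $A_j\chi_j(t')+O(\sigma)$ to $\sum_tY(t)\chi_j(t)$, where
$$A_j=\sum_{i=1}^m\exp(-2\pi\mathrm i\,i/P_j).$$
We have $|A_j|\ge cL$, because $m/P_j$ stays away from $0$ and $1$. Updates near the two ends cause a total error of $O(KL)$. Subtracting $Y(0)$ also costs $O(KL)$, because $\chi_j$ sums to zero over each cycle of user $j$. Therefore
$$\sum_{t=1}^T(Y(t)-Y(0))\chi_j(t)=A_j\sum_{k\text{ slow}}\sum_{t=1}^Tu_k(t)\chi_j(t)+O(\sigma KT/L).$$
The error is $o(T)$. The inner sum for $k=j$ counts the updates of user $j$, so it is at least $cT/L$. For isolated $j$, (13) makes the other terms negligible. The left side then has modulus at least $cT$.

By (13), the Gram matrix of the isolated $\chi_j$ has absolute row sums at most $2T$, and hence norm at most $2T$. With (12),
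$$cKT^2\le2T\sum_{t=1}^T|Y(t)-Y(0)|^2\le CM^2T^2.$$
This is impossible for large $N$, since $M^2\le L/\log^6N$. Hence $J^*-J_{\rm LB}\ge1/(6NT)\ge cM^2/N^3$.

### Part 2

Let $a=\eta_Q^4(\omega(Q)-\omega(1))$. Take the $\mathcal E_nL$ independent and uniform on $[\omega(1)+a/3,\ \omega(1)+2a/3]$. Then $L^*=L$, every user is opportunistic, and $e_n<\omega(1)+a$.

If a user had $\tau_Q\le\tau_1+2$, its update would occur in state $Q$ with probability at least $\eta_Q^4$. This contradicts the bound on $e_n$. So every user has $\tau_Q\ge\tau_1+3$.

Fix the ages at a slot $t>CL$, and call a user *overdue* if its age exceeds its threshold $\tau_1$. If more than $M$ users are overdue, a chosen $M+1$ of them all see state 1 with probability $\eta_1^{M+1}$. The slot is then faulty.

Otherwise, at most $CM$ users have age at least $\tau_1-2$. Indeed, the thresholds are $\ell+O(1)$, and each such age is shared by at most $M$ users. With probability at least $\exp(-CM)$, all these users see state $Q$ in slots $t$ and $t+1$. By (4), only the users overdue at $t$ can then be served without a fault, and each at most once. They cannot fill both slots.

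Thus each pair of slots contains a fault with probability at least $\exp(-CM)$, and (6) gives the claim. ∎
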